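\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Two-Position Proof of Submodularity\\
for Discrete Attacks on Recurrent Text Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who attacks a text classifier must decide which words to replace. Lei et al.\ showed that the value of this decision is a submodular set function for recurrent networks with one hidden unit, positive recurrent and output weights, and a non-decreasing concave activation. In this paper we prove their theorem in two paragraphs, with no added assumption. We attack two positions and cut the network at the later one. At the cut the two attacks add exactly, and the rest of the network is a concave function of one real variable. We also show that their companion statement for convolutional networks is false as stated, and we prove a corrected version.
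\end{abstract}

\section{Introduction}

Small changes to an input can reverse the decision of a neural network~\cite{szegedy}. For text the changes are discrete, and the number of ways to combine them is exponential. Attacks are therefore often built greedily. Lei, Wu, Chen, Dimakis, Dhillon and Witbrock~\cite{lei} proposed submodularity as an explanation for the success of such attacks. They stated one theorem for word-level convolutional networks (W-CNN) and one for recurrent networks (RNN). The recurrent theorem is the more substantial, and its proof faces two difficulties.

The first is that the value of a set of positions is itself a maximum over replacements. The second is that the words enter at different times, with nonlinearities between them. Our contributions are as follows.

We prove the recurrent theorem \cite[Theorem~2]{lei} at full strength. The first difficulty disappears because each position has a best replacement that does not depend on the others. The second disappears because submodularity can be tested on two positions $i<j$. At step $j$ the network adds a term carried from the past to a term read from the current word. Position $i$ affects only the former and position $j$ only the latter. One use of concavity then finishes the proof.

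We also examine the convolutional statement \cite[Theorem~1]{lei}. It cannot be proved at full strength, because it fails on a document of three words. We give two counterexamples, with different causes, and prove the statement once both causes are excluded.

\section{Related Work}

The closest work is the original proof in~\cite{lei}, which is the only written proof of the recurrent theorem that we know. It introduces a map for every segment of the network and proves a lemma on how a further attack damps a perturbation passing through a segment. It iterates this lemma over nested sets, applies a second chain of inequalities, and finally maximizes over replacements. Two of our ingredients appear there: words are compared through their scalar inputs, and a segment of the network is concave in its initial state. What we add is the choice of where to cut. With it, the lemma, its iteration and the second chain are all unnecessary.

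A second route goes through a known closure rule: a non-decreasing concave function of a monotone submodular function is monotone submodular. This rule appears in Lin and Bilmes~\cite{lin} and underlies deep submodular functions~\cite{dolhansky,bilmes}. Once the best replacements are fixed, it gives the recurrent theorem by induction on time. On that route one first proves the rule and then carries a submodular inequality through every layer. Our proof needs neither step. At the cut we have an identity, and the scalar inequality behind the rule is used only once.

Other work treats attack objectives that are only approximately submodular, for images~\cite{moon}, categorical data~\cite{wang} and text~\cite{liu}. It is also known that an inner maximization can destroy submodularity. Adibi, Mokhtari and Hassani~\cite{adibi} show this with a coverage function in meta-learning, and our first counterexample is of the same kind.

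\section{Preliminary}

We use the framework of~\cite{lei}. Write $[n]=\{1,\dots,n\}$, and write $X+i$ for $X\cup\{i\}$.

{\bf Input and Embedding.}
A document is a list $\bx=[x_1,\dots,x_n]$ of words. The embedding $V$ sends each word to a vector in $\R^D$ and acts on documents word by word.

{\bf Transformation Indexing.}
Position $i$ has candidates $x_i^{(0)},\dots,x_i^{(k-1)}$, where $x_i^{(0)}=x_i$ and the others are its replacements. Shorter lists are padded by repetition. A vector $\bl\in\{0,\dots,k-1\}^n$ selects the document $T_{\bl}(\bx)=[x_1^{(l_1)},\dots,x_n^{(l_n)}]$.

{\bf Concave Functions.}
We use two textbook facts about functions $\R\to\R$. First, a composition of non-decreasing concave functions is non-decreasing and concave. Second, a concave function $G$ satisfies
\begin{equation}\label{eqn:concave}
G(z+\alpha)+G(z+\beta)\ \ge\ G(z)+G(z+\alpha+\beta)\qquad\text{for all }\alpha,\beta\ge0.
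\end{equation}
Indeed, $z+\alpha$ and $z+\beta$ are convex combinations of $z$ and $z+\alpha+\beta$ with the weights interchanged, and \eqref{eqn:concave} is the sum of the two resulting concavity inequalities.

\subsection{Problem Setup}

\begin{problem}\label{problem:attack}
Let $C$ be the score that a classifier gives to the target label. Given $\bx$ and a budget $m\le n$, maximize
\[
f(S)=\max_{\supp(\bl)\subseteq S} C\big(V(T_{\bl}(\bx))\big)
\]
over the sets $S\subseteq[n]$ with $|S|\le m$.
\end{problem}

The function $f$ is non-decreasing, since a larger set allows more transformations.

\begin{definition}[\cite{schrijver}]
A function $f:2^{[n]}\to\R$ is submodular if, for all $X\subseteq[n]$ and all distinct $i,j\notin X$,
\begin{equation}\label{eqn:submodular}
f(X+i)+f(X+j)\ \ge\ f(X)+f(X+i+j).
\end{equation}
\end{definition}

This is the third of the equivalent conditions in \cite[Definition~1]{lei}. It says that adding $j$ does not increase the gain from $i$. Adding the elements of $Y\setminus X$ one at a time gives the familiar form $f(X+i)-f(X)\ge f(Y+i)-f(Y)$ for $X\subseteq Y$ and $i\notin Y$.

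\section{Theoretical Analysis}

We take the two networks in the order of~\cite{lei}, so that the theorem numbers agree. The main result is Theorem~\ref{thm:rnn}, which does not depend on Section~\ref{sec:cnn}. Complete proofs are in the appendix.

\subsection{Simplified W-CNN}\label{sec:cnn}

This model, a simplification of Kim's~\cite{kim}, has window size $h$, stride $s$, filters $\bw_1,\dots,\bw_r\in\R^{Dh}$ and a non-decreasing activation $\phi$. Let $\bv_{p:q}$ be the concatenation of the word vectors at positions $p$ through $q$. Then
\[
\hat c_j=\max_i\,\phi\big(\bw_j^\top\bv_{s(i-1)+1:s(i-1)+h}+b_j\big),
\qquad
C^{\mathrm{WCNN}}=b'+\sum_{j=1}^r w'_j\hat c_j,
\]
where $i$ ranges over the windows. Theorem~1 of~\cite{lei} asserts that the set function $f^{\mathrm{WCNN}}$ of Problem~\ref{problem:attack} is submodular under three hypotheses: $s\ge h$, all $w'_j\ge0$, and no replacement lowers the response of any filter.

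\begin{proposition}\label{prop:false}
These hypotheses do not imply that $f^{\mathrm{WCNN}}$ is submodular. With $\phi$ either ReLU or the identity, there are counterexamples having
\begin{enumerate}
\item[(a)] $h=s=1$, three filters, and at most two replacements per word;
\item[(b)] $h=s=2$, one filter, and at most one replacement per word.
\end{enumerate}
\end{proposition}

In (a), the best replacement of one word depends on which other words are attacked. The argument in~\cite{lei} misses this where it rewrites a difference of maxima as a maximum of differences. In (b), two words must act together to lift their window above the pooled value. Excluding both effects restores the statement.

\begin{theorem}\label{thm:cnn}
Let $h=1$ and all $w'_j\ge0$. Suppose that each position $i$ has a candidate $x_i^*$ with $\bw_j^\top V(x_i^*)\ge\bw_j^\top V(x_i^{(l)})$ for all $j$ and $l$. Then $f^{\mathrm{WCNN}}$ is submodular.
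\end{theorem}

For $h=1$ and under the hypotheses of~\cite{lei}, such candidates exist whenever there is only one filter or only one replacement per word.

\subsection{Recurrent Neural Network with One Hidden Unit}

Let the document have $n=T$ words, numbered so that step $t$ reads the vector $\bv_t$ of word $t$. From a fixed $h_0\in\R$, the network computes
\begin{equation}\label{eqn:rnn}
h_t=\phi\big(wh_{t-1}+\bm^\top\bv_t+b\big)\quad(t\in[T]),
\qquad C^{\mathrm{RNN}}=yh_T.
\end{equation}
The vector $\bm\in\R^D$, the bias $b$, the embedding and the replacements are arbitrary.

\begin{theorem}[{\cite[Theorem~2]{lei}}]\label{thm:rnn}
Let $w,y>0$, and let $\phi:\R\to\R$ be non-decreasing and concave. Then, for every $T$, the set function
\[
f^{\mathrm{RNN}}(S)=\max_{\supp(\bl)\subseteq S}C^{\mathrm{RNN}}\big(V(T_{\bl}(\bx))\big)
\]
is submodular.
\end{theorem}

The idea is that \eqref{eqn:submodular} is an instance of \eqref{eqn:concave}. For $i<j$, take $z$ to be the argument of $\phi$ at step $j$, and take $G$ to be the rest of the network. Attacking $i$ raises $z$ by some $\alpha$ through the hidden state, and attacking $j$ raises it by some $\beta$ through the word. The proof is in Appendix~\ref{app:rnn}. The guarantee for the greedy attack follows.

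\begin{corollary}\label{cor:greedy}
In the setting of Theorem~\ref{thm:rnn}, write $f=f^{\mathrm{RNN}}$. Start from the empty set and, $m$ times, add a position of largest gain. The resulting set $S_m$ satisfies
\[
f(S_m)-f(\emptyset)\ \ge\ (1-1/e)\Big(\max_{|S|\le m}f(S)-f(\emptyset)\Big).
\]
After one scan of the candidates, it is found with $O(mT)$ forward passes.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:rnn} does not extend to two hidden units. Let $\mathbf h_0=(0,0)$ and $\mathbf h_t=\min(\mathbf h_{t-1}+\bv_t,2)$ coordinatewise, and output the sum of the coordinates of $\mathbf h_3$. Give the three original words the vector $(0,0)$. Allow the replacements $(2,0)$ and $(0,1)$ at position $1$, and $(1,0)$ at positions $2$ and $3$. Then $f(\{1\})=f(\{1,2\})=f(\{1,3\})=2$ and $f(\{1,2,3\})=3$, contrary to \eqref{eqn:submodular}.
\end{remark}

\section{Conclusion}

For a recurrent network with one hidden unit, two attacks meet in a single sum, and everything after that sum is concave. This proves the recurrent theorem of Lei et al.\ under its original hypotheses and yields the $1-1/e$ guarantee. Their convolutional statement needs further hypotheses. Windows of one word, together with a best candidate shared by all filters at each position, are enough.

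\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
In both examples the biases are $0$ and the output weights are $1$. Every argument of $\phi$ is non-negative, so ReLU and the identity agree. The filters are non-negative, and each replacement turns a zero vector into a non-negative one. Hence all three hypotheses hold.

(a) Let $n=D=3$, and let the filters be the three standard basis vectors. Give the original words the vector $(0,0,0)$, and allow the replacements
\[
\text{position 1: }(1,1,0)\text{ or }(0,0,1),\qquad
\text{position 2: }(1,0,0),\qquad
\text{position 3: }(0,1,0).
\]
The output counts the coordinates in which some word has a $1$. Position $1$ alone achieves the value $2$. The value $3$ requires $(0,0,1)$ at position $1$, and hence both other replacements. So
\[
f(\{1,2\})+f(\{1,3\})=2+2<2+3=f(\{1\})+f(\{1,2,3\}).
\]

(b) Let $n=4$ and $D=1$, with the single filter $(1,1)$. Let the original words have embeddings $0,0,1,0$. Positions $1$ and $2$ each have one replacement, with embedding $1$, and the other positions have none. Then $f(S)=\max\{|S\cap\{1,2\}|,\,1\}$, so
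\[
f(\{1\})+f(\{2\})=1+1<1+2=f(\emptyset)+f(\{1,2\}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cnn}}

\begin{proof}
The output is non-decreasing in every filter response, so it is optimal to use $x_i^*$ at each $i\in S$. With the replacements fixed, the pooling calculation of~\cite{lei} is valid, and we repeat it. Put $a_{ij}=\phi(\bw_j^\top V(x_i^*)+b_j)$, or $a_{ij}=-\infty$ if the stride skips position $i$. Since $x_i^*$ responds at least as strongly as $x_i$, the pooled features under this attack satisfy $\hat c_j(S+i)=\max\{\hat c_j(S),a_{ij}\}$ for $i\notin S$. Thus each $\hat c_j(S)$ is non-decreasing in $S$, and the gain
\[
f^{\mathrm{WCNN}}(S+i)-f^{\mathrm{WCNN}}(S)=\sum_{j=1}^r w'_j\max\{a_{ij}-\hat c_j(S),\,0\}
\]
is non-increasing in $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rnn}}\label{app:rnn}

\begin{proof}
Write $f=f^{\mathrm{RNN}}$. Let $u_t(S)$ be the largest scalar input $\bm^\top V(x_t^{(l)})+b$ that $S$ allows at step $t$; here $l$ is arbitrary if $t\in S$, and $l=0$ otherwise. Since $w,y>0$ and $\phi$ is non-decreasing, raising a scalar input lowers neither a hidden state nor the output. It is therefore optimal to take the largest allowed input at every step:
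\begin{equation}\label{eqn:best}
f(S)=y\,h_T(S),\qquad h_t(S)=\phi\big(w\,h_{t-1}(S)+u_t(S)\big),\qquad h_0(S)=h_0.
\end{equation}
Each $u_t(S)$, and hence each $h_t(S)$, is non-decreasing in $S$.

Fix $X\subseteq[T]$ and positions $i<j$ outside $X$. Let $G(z)$ be the output obtained by setting $h_j=\phi(z)$ and running the steps $t>j$, if any, with the inputs $u_t(X)$. Then $G$ is concave, being a composition of the non-decreasing concave maps $\phi$, $h\mapsto wh+u_t(X)$ and $h\mapsto yh$. The four sets $S$ with $X\subseteq S\subseteq X+i+j$ have the same inputs after step $j$, so each satisfies
\[
f(S)=G\big(w\,h_{j-1}(S)+u_j(S)\big).
\]
The first summand does not depend on whether $j\in S$, and it rises by some $\alpha\ge0$ when $i$ is added. The second does not depend on whether $i\in S$, and it rises by some $\beta\ge0$ when $j$ is added. With $z=w\,h_{j-1}(X)+u_j(X)$, inequality \eqref{eqn:concave} gives
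\[
f(X+i)+f(X+j)=G(z+\alpha)+G(z+\beta)\ \ge\ G(z)+G(z+\alpha+\beta)=f(X)+f(X+i+j).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:greedy}}

\begin{proof}
Nemhauser, Wolsey and Fisher~\cite{nemhauser} proved that if $g$ is a non-decreasing submodular function with $g(\emptyset)=0$, then $m$ greedy steps reach at least $(1-1/e)\max_{|S|\le m}g(S)$. By Theorem~\ref{thm:rnn}, this applies to $g=f-f(\emptyset)$. One scan of the candidates finds the largest scalar input at each position. By \eqref{eqn:best}, each value of $f$ then costs one forward pass, and each greedy step needs at most $T$ values.
\end{proof}

\end{document}
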